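\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{prb}[thm]{Problem}
\newtheorem{rem}[thm]{Remark}

\newcommand{\g}{\mathfrak g}
\newcommand{\kk}{\mathfrak k}
\newcommand{\nn}{\mathfrak n}
\newcommand{\ct}{\mathfrak t}
\newcommand{\mm}{\mathfrak m}
\newcommand{\Jb}{\mathbf J}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\SO}{\mathsf{SO}}
\newcommand{\SE}{\mathsf{SE}}
\newcommand{\SU}{\mathsf{SU}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dexp}{dexp}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Symplecticity of finite exponential schemes]{Symplecticity and symplectic equivalence of finite exponential schemes for geodesic flows on Lie groups}
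\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when the geodesic flow of a left-invariant metric on a Lie group has a symplectic discretization of the usual exponential type. The schemes considered advance the attitude by exponentials whose arguments are, to first order, constant multiples of the velocity. These arguments solve a finite nondegenerate system built from polynomials, matrix exponentials, and the derivative of the exponential map applied to velocities. Runge--Kutta--Munthe-Kaas, Crouch--Grossman and commutator-free methods are included, and the coefficients may be tuned to the metric. We prove that a symplectic scheme of this kind exists if and only if the Lie algebra is the orthogonal sum of a nilpotent ideal and an ideal on which the metric is bi-invariant. On $\SE(3)$ and on compact semisimple groups of rank at least two we prove more. For almost every metric, no momentum-conserving scheme of this kind is conjugate, at small step sizes and near the steady motions of almost every coadjoint orbit, to a Lie--Poisson integrator. The proofs use an argument from transcendence theory.
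\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the discretization of a generalized rigid body, whose configuration space is a Lie group $G$ and whose kinetic energy is a left-invariant metric. In simulation and in optimal control one usually wants three things from the discrete equations. The attitude should be advanced by the exponential map, each step should be given by finitely many equations in the operations of the group and its algebra, and the torque-free step should be symplectic. We determine when these requirements are compatible.

Our starting point is the work of Bloch, Hussein, Leok and Sanyal \cite{BHLS} on minimum-torque maneuvers. Their discrete dynamics involve only the exponential map, the coadjoint action and the inertia operator. They present the scheme as a Lie group version of the symplectic Euler method, argue that it is conjugate to a second-order symplectic method, and propose it for geodesic drift on any Lie group, notably $\SE(3)$ and $\SU(N)$. Their derivation leaves out the derivative $\dexp$ of the exponential map, and we show below that the scheme dissipates energy. The question is then whether a better formula of the same kind can be symplectic, or at least conjugate to a symplectic method.

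Many formulas of this kind are in use. They include the methods of Crouch and Grossman \cite{CG} and Munthe-Kaas \cite{MK}, commutator-free methods \cite{CMO}, and the energy-momentum schemes of Simo and Wong \cite{SW}; see \cite{EF,BrM} for Lie group methods on coadjoint orbits. Conditions for symplecticity were derived by Lewis and Simo \cite{LS}. Bogfjellmo and Marthinsen \cite{BM} record the existence of symplectic methods in the Crouch--Grossman or Munthe-Kaas format as a standing question. Extending \cite{BRM}, they construct symplectic methods of every order, which require the exact transpose of $\dexp$ acting on the momentum. Other symplectic methods give up the exponential update \cite{MV,MoVi} or split the Hamiltonian \cite{McL}. In the negative direction, Bou-Rabee, Ortolan and Saccon \cite{BOS} give a counterexample for one scheme, the Lie--Newmark algorithm. The classical impossibility theorems of geometric integration assume exact conservation of energy \cite{GM}, or concern a series that has to work for all vector fields at once \cite{CM,IQT}.

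Here we fix a single body and allow the scheme to be designed for it. We consider \emph{finite exponential schemes} (Definition \ref{def}). Their exponents are constant multiples of the velocity to first order. They are determined by any finite nondegenerate system of equations involving polynomials, matrix exponentials, and $\dexp$ or its inverse acting on velocities. We obtain two main results.

The first is a classification over all Lie groups and all left-invariant metrics (Theorem \ref{thm1}). A symplectic finite exponential scheme exists exactly when the Lie algebra is the orthogonal sum of a nilpotent ideal and an ideal with a bi-invariant metric. So there is none for a nonspherical body on $\SO(3)$, none for a metric on $\SU(N)$ that is not bi-invariant, and none for any metric on $\SE(3)$.

The second concerns changes of variables (Theorem \ref{thm2}). Let $G$ be $\SE(3)$ or a compact semisimple group of rank at least two. Take almost any metric and almost any coadjoint orbit. Near a steady motion on that orbit, and for small step sizes, a momentum-conserving finite exponential scheme preserves no smooth symplectic form at all. Nor is it conjugate there to a Lie--Poisson integrator on regular orbits. The exceptional metrics and orbits do not depend on the scheme.

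Neither result can be read off from a fixed number of order conditions, since the class contains schemes that are symplectic up to any prescribed power of the step size $h$. We use instead the argument behind Ax's theorem on Schanuel's conjecture for power series \cite{Ax}. It provides a discontinuous derivation which fixes $h$ and varies exponentials independently of their exponents. Applying this derivation to an identity satisfied by a scheme yields a condition on the metric in which the scheme no longer appears.

Section \ref{sec:cont} prepares the continuous-time objects that enter this condition. Section \ref{sec:disc} defines the schemes, constructs the derivation and proves the classification. Section \ref{sec:equiv} treats symplectic equivalence. Section \ref{sec:ex} specializes to $\SO(3)$ and to the scheme of \cite{BHLS}.

\section{Continuous-Time Results}\label{sec:cont}

\subsection{Problem Formulation}

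Let $G$ be a connected Lie group of dimension $n$ with Lie algebra $\g$. By Ado's theorem we may treat elements of $\g$, and group elements near the identity, as real matrices. We write $\ad^*_\xi$ and $\Ad^*_g$ for the transposes of $\ad_\xi$ and $\Ad_g$. An inertia operator is a symmetric positive definite map $\Jb:\g\to\g^*$, and it defines the metric $\langle\Jb\xi,\eta\rangle$. The attitude $R\in G$ and the body momentum $M\in\g^*$ obey
\begin{equation}\label{eom}
\dot R=R\Omega,\qquad \dot M=\ad^*_\Omega M+\tau,\qquad \Omega=\Jb^{-1}M .
\end{equation}
A discretization obtained from a discrete Lagrange--d'Alembert principle is symplectic when the torque vanishes, so we set $\tau=0$. The flow then preserves the spatial momentum $\Ad^*_{R^{-1}}M$ and the form $d\Theta$, where $\Theta=\langle M,R^{-1}dR\rangle$. We denote the reduced vector field by $X(M)=\ad^*_\Omega M$.

\subsection{Freezing the Spectrum}

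Let $B$ be an analytic matrix-valued function with value $B_*$ at a chosen base point. Let $\chi$ be the function equal to the constant $\lambda$ on a small disc about each eigenvalue $\lambda$ of $B_*$. Near the base point define
\[
B^\circ=\chi(B)=\sum_\lambda\lambda\,\Pi_\lambda ,
\]
where $\Pi_\lambda$ is the Riesz projector of $B$ for the disc about $\lambda$. Thus $B^\circ$ follows the invariant subspaces of $B$ while its eigenvalues stay fixed. It is analytic, it commutes with $B$, and at the base point it is the semisimple part of $B_*$. For a constant $c$ we have $(cB)^\circ=cB^\circ$.

Every $\Omega\in\g$ determines the Fitting decomposition
\[
\g=\g_0(\Omega)\oplus\g_1(\Omega),\qquad \g_0(\Omega)=\ker\ad_\Omega^n,\qquad \g_1(\Omega)=\operatorname{im}\ad_\Omega^n .
\]

\begin{lem}\label{lemT}
Let $T$ be the derivative of $\Omega\mapsto\Omega^\circ$ at the base point $\Omega_*\in\g$. Then $T$ maps $\g$ to itself, with kernel $\g_0(\Omega_*)$ and image $\g_1(\Omega_*)$. On the latter space $T=\ad_{\Omega_*}^{-1}\ad_S$, where $S$ is the semisimple part of $\Omega_*$.
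\end{lem}

\begin{proof}
Differentiating $[\Omega,\Omega^\circ]=0$ gives $[\Omega_*,T\eta]=[S,\eta]$. Differentiating $\Pi_\lambda^2=\Pi_\lambda$ gives $\Pi_\mu\Pi_\lambda'\Pi_\mu=0$ for all $\lambda,\mu$. Hence $T\eta$ lies in the image of $\ad_S$ acting on all matrices, and $\ad_{\Omega_*}$ is invertible on that image. Finally $\ad_S$ is the semisimple part of $\ad_{\Omega_*}$, so it vanishes on $\g_0(\Omega_*)$ and maps $\g_1(\Omega_*)$ onto itself.
\end{proof}

\subsection{Metrics with Orthogonal Fitting Decompositions}

An element $\Omega$ is \emph{regular} if $\dim\g_0(\Omega)$ takes its least possible value $r$. Regular elements are open and dense, and for each of them $\g_0(\Omega)$ is a Cartan subalgebra.

\begin{prop}\label{propF}
Suppose that $\g_0(\Omega)$ and $\g_1(\Omega)$ are orthogonal in the metric for all $\Omega$ in a nonempty open set. Then $\g=\kk\oplus\nn$ is an orthogonal sum of ideals, where $\nn$ is nilpotent and the metric on $\kk$ is bi-invariant.
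\end{prop}

\begin{proof}
For regular $\Omega$ write the characteristic polynomial of $\ad_\Omega$ as $t^rp(t)$. The projector onto $\g_0(\Omega)$ along $\g_1(\Omega)$ is $1-(1-p(\ad_\Omega)/p(0))^r$, which is rational in $\Omega$. It is therefore self-adjoint for every regular $\Omega$.

Let $\Omega$ be regular and $m\in\g_1(\Omega)$. The element $\Omega_t=\Ad_{\exp tm}\Omega$ is regular, with $\Omega_t\in\g_0(\Omega_t)$ and $m\in\g_1(\Omega_t)$. Differentiating $\langle\Jb\Omega_t,m\rangle=0$ gives $\langle\Jb[m,\Omega],m\rangle=0$. So $\ad_\Omega$ is skew on $\g_1(\Omega)$ and nilpotent on the orthogonal complement. It follows that
\begin{equation}\label{bound}
\|\ad_\Omega^n\|\le|\tr\ad_\Omega^2|^{n/2},
\end{equation}
and by continuity this holds for all $\Omega$.

Let $\nn$ be the intersection of the spaces $\g_0(\Omega)$ and $\kk$ the sum of the spaces $\g_1(\Omega)$, both over regular $\Omega$. These are orthogonal complements. They are invariant under $\Ad$, hence ideals. The ideal $\nn$ lies in a Cartan subalgebra and is therefore nilpotent.

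If $x$ is in the kernel of the Killing form, then by \eqref{bound} the polynomial $t\mapsto\ad^n_{\Omega+tx}$ is bounded, hence constant. Thus $\ad_\Omega^nx=\ad^n_{\Omega+x}(\Omega+x)=0$ for all $\Omega$, and $x\in\nn$. Consequently $\kk$ is semisimple and its Cartan subalgebras are abelian. For regular $\Omega$ the operator $\ad_\Omega$ then vanishes on $\g_0(\Omega)\cap\kk$, so it is skew on all of $\kk$. By density this holds for every $\Omega$.
\end{proof}

\section{Discrete-Time Results}\label{sec:disc}

\subsection{Problem Formulation}

A left-invariant one-step scheme that conserves the spatial momentum has the form
\begin{equation}\label{scheme}
R_{k+1}=R_k\,g(h,M_k),\qquad M_{k+1}=\Phi_h(M_k)=\Ad^*_{g(h,M_k)}M_k .
\end{equation}
Other momentum updates are discussed in Remark \ref{remN}. Put $\varphi(t)=(e^t-1)/t$, so that $\dexp_\xi=\varphi(\ad_\xi)$.

\begin{dfn}\label{def}
The scheme \eqref{scheme} is a \emph{finite exponential scheme} on an open set $\mathcal U\subset\g^*$ if
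\[
g=\exp(h\xi_1)\cdots\exp(h\xi_s),
\]
where the $\xi_j(h,M)\in\g$ have the following properties.
\begin{enumerate}
\item[(a)] $\xi_j(0,M)=c_j\Jb^{-1}M$, with constants $c_j$ of sum one.
\item[(b)] The components of the $\xi_j$ are among those of a function $x(h,M)\in\R^m$, analytic near $\{0\}\times\mathcal U$, which solves
\[
P(h,M,x,w)=0,\qquad w=\varphi(hB)\,y .
\]
Here $P$ is a polynomial map into $\R^m$, and the square matrix $B$ and the vector $y$ are polynomial in $(h,M,x)$. The Jacobian of $x\mapsto P(0,M,x,y(0,M,x))$ is invertible at $x(0,M)$.
\item[(c)] Along this solution, $By=0$ when $h=0$.
\end{enumerate}
All coefficients may depend on $\g$ and $\Jb$ in any way.
\end{dfn}

Several uses of $\varphi$ are combined by taking $B$ block diagonal. Every exponential $e^{hB}v=v+\varphi(hB)(hBv)$ satisfies (c), so $\Ad_{\exp h\xi}$ and $\Ad^*_{\exp h\xi}$ are always available. So is $\dexp_{h\xi}\eta$ whenever $\xi$ and $\eta$ are multiples of $\Omega$ at $h=0$, and its inverse is obtained by adding an unknown. For example, the Munthe-Kaas method with tableau $(a_{ij},b_i)$ is
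\[
\zeta_i=\sum_ja_{ij}k_j,\qquad \dexp_{-h\zeta_i}k_i=\Jb^{-1}\Ad^*_{\exp h\zeta_i}M,\qquad g=\exp\Big(h\sum_ib_ik_i\Big).
\]
In the same way the class contains the explicit and implicit Crouch--Grossman and commutator-free methods, the versions with truncated $\dexp$ series, and all compositions of these. Splitting methods are excluded by (a).

We consider two problems.

\begin{prb}\label{pb1}
For which $(\g,\Jb)$ is there a finite exponential scheme that preserves $d\Theta$?
\end{prb}

\begin{prb}\label{pb2}
When there is none, can $\Phi_h$ be made symplectic on coadjoint orbits by a change of variables?
\end{prb}

\subsection{Varying Exponentials Independently of Their Exponents}

Let $K$ be the field of convergent complex Puiseux series in $h$. It is algebraically closed. Let $K_0$ be the subring of series with no negative powers. The following lemma is proved by the argument of Ax \cite{Ax}.

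We need one fact about K\"ahler differentials over $\C$ \cite[Proposition 4]{Ros}. If $b_1,\dots,b_l\in\C$ are linearly independent over $\Q$ and $\sum_jb_j\,du_j/u_j=dv$ with $u_j\in K^\times$ and $v\in K$, then every $u_j$ is in $\C$.

\begin{lem}\label{lemD}
There is a $\C$-linear derivation $D$ of $K$ such that $Dh=0$ and
\[
De^{hs}=h\,\big(Ds+s(0)\big)\,e^{hs}\qquad\text{for all }s\in K_0 .
\]
\end{lem}

\begin{proof}
The K\"ahler differential $\theta_s=e^{-hs}d(e^{hs})-d(hs)$ is $\Q$-linear in $s$. We claim that if $s_1,\dots,s_l$ are linearly independent over $\Q$, then $dh,\theta_{s_1},\dots,\theta_{s_l}$ are linearly independent over $K$.

The derivation $\partial=d/dh$ pairs to $1$ with $dh$ and to $0$ with each $\theta_s$. So $dh$ cannot occur in a linear relation. Take a shortest relation $\sum a_i\theta_{s_i}=0$, with one coefficient equal to $1$. The Lie derivative $a\,db\mapsto\partial a\,db+a\,d(\partial b)$ annihilates each $\theta_s$. Hence $\sum(\partial a_i)\theta_{s_i}=0$, and minimality gives $a_i\in\C$.

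Write $a_i=\sum_jn_{ij}b_j$ with integers $n_{ij}$ and with $b_j$ linearly independent over $\Q$. Then
\[
\sum_jb_j\frac{du_j}{u_j}=d\Big(h\sum_ia_is_i\Big),\qquad u_j=\exp\Big(h\sum_in_{ij}s_i\Big).
\]
Each $u_j$ is therefore constant, so all $n_{ij}$ vanish. This contradiction proves the claim.

Applying the claim to a $\Q$-basis of $K_0$, we obtain a $K$-linear functional with $dh\mapsto0$ and $\theta_s\mapsto h\,s(0)$ for all $s$. Its composition with $d$ is $D$.
\end{proof}

Let $z$ be a finite list of further variables, and let $\mathcal A=\C\{h,z\}$ be the ring of analytic germs at the origin. We regard $\mathcal A$ as a subring of $K[[z]]$, on which $D$ acts coefficientwise. Then $D$ commutes with differentiation in $z$. It need not map $\mathcal A$ to itself. In this section and the next, $O(h^j)$ denotes an element of $h^j\mathcal A$.

For a matrix $B$ over $\mathcal A$, form $B^\circ$ with the origin as base point, and put
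\[
E_B(Z)=\int_0^1e^{thB}Ze^{(1-t)hB}\,dt .
\]
The linear operator $E_B$ has coefficients in $\mathcal A$ and equals the identity at $h=0$.

\begin{lem}\label{lemM}
For every square matrix $B$ over $\mathcal A$,
\[
De^{hB}=hE_B(DB)+hB^\circ e^{hB}.
\]
\end{lem}

\begin{proof}
It suffices to work modulo each power $(z)^l$. Replace every entry by the matrix of multiplication by it on $\C[z]/(z)^l$. This is compatible with all operations in the formula and does not change the set of eigenvalues at the origin. So we may assume that there are no variables $z$.

Write $B=C\Lambda C^{-1}$ over $K$, where $\Lambda$ is in Jordan form with diagonal entries $s_i\in K_0$. The matrix $D\Lambda=\diag(Ds_i)$ commutes with $\Lambda$, and Lemma \ref{lemD} gives
\[
De^{h\Lambda}=h\big(D\Lambda+\diag(s_i(0))\big)e^{h\Lambda}.
\]
On the range of the Riesz projector $\Pi_\lambda$, every eigenvalue of $B$ has constant term $\lambda$. Hence $C\diag(s_i(0))C^{-1}=B^\circ$. With $\Gamma=(DC)C^{-1}$ we have
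\[
DB=[\Gamma,B]+C(D\Lambda)C^{-1},\qquad De^{hB}=[\Gamma,e^{hB}]+C(De^{h\Lambda})C^{-1}.
\]
The formula follows, because $hE_B([\Gamma,B])=[\Gamma,e^{hB}]$ and $E_B(Z)=Ze^{hB}$ when $Z$ commutes with $B$.
\end{proof}

\emph{\textbf{Application to a Scheme.}} Fix a finite exponential scheme, a point $M_*\in\mathcal U$, and an analytic germ $M=M(h,z)$ with $M(0,0)=M_*$. For a function $F$ analytic near $(0,M_*)$, let
\[
\Delta F=D\big(F(h,M)\big)-F_M(h,M)\,DM .
\]
This measures the failure of the chain rule. It is a derivation in $F$, and it annihilates $h$ and $M$. Lemma \ref{lemM} holds with $\Delta$ in place of $D$, since ordinary derivatives satisfy the same formula without its last term.

We apply that lemma to
\[
\tilde B=\begin{pmatrix}B&y\\0&0\end{pmatrix},\qquad e^{h\tilde B}=\begin{pmatrix}e^{hB}&hw\\0&1\end{pmatrix}.
\]
The function $\chi$ for $\tilde B$ vanishes near zero, so $\tilde B^\circ=\chi_1(\tilde B)\tilde B^2$ with $\chi_1$ holomorphic near the spectrum. By (c), the last column of $\tilde B^2$ is $O(h)$, and hence so is that of $\tilde B^\circ$. The upper right block of the formula, divided by $h$, gives
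\[
\Delta w=\big(y_x+O(h)\big)\Delta x+O(h).
\]
Applying $\Delta$ to $P=0$ we obtain
\[
\big(P_x+P_wy_x+O(h)\big)\Delta x=O(h).
\]
By (b) the matrix on the left is invertible over $\mathcal A$. Thus $\Delta x=O(h)$, and in particular $\Delta\xi_j=O(h)$.

Now Lemma \ref{lemM} and (a) give $\Delta e^{h\xi_j}=hc_j\Omega^\circ+O(h^2)$. The same reasoning applies to the factors $e^{h\ad^*_{\xi_j}}$ of $\Ad_g^*$. Since the $c_j$ sum to one, we have proved the following.

\begin{prop}\label{propD}
For every finite exponential scheme,
\[
\Delta g=h\,\Omega^\circ+O(h^2),\qquad \Delta\Phi_h=h\,Y(M)+O(h^2),
\]
where $Y(M)=(\ad^*_\Omega)^\circ M$ and the spectra are frozen at $\Omega_*=\Jb^{-1}M_*$.
\end{prop}

The leading terms are the same for all schemes.

\subsection{The Classification of the Symplectic Cases}

The pullback of $\Theta$ by the map \eqref{scheme} is $\Theta+\alpha$, where $\alpha=\langle M,dg\,g^{-1}\rangle$. So the scheme is symplectic exactly when $\alpha$ is closed; compare \cite{LS}. For $a\in\g^*$ put $\gamma_a=(\partial_ag)g^{-1}\in\g$. Then
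\[
d\alpha(a,b)=\langle a,\gamma_b\rangle-\langle b,\gamma_a\rangle+\langle M,[\gamma_a,\gamma_b]\rangle .
\]

\emph{\textbf{Necessity.}} Take $M=M_*+z$ in Proposition \ref{propD}, so that $DM=0$ and $\Delta=D$. We have $\gamma_a=O(h)$ and $D\gamma_a=h\,\partial_a\Omega^\circ+O(h^2)$. At $z=0$ this gives
\begin{equation}\label{key}
D\big(d\alpha(a,b)\big)=h\big(\langle a,T\Jb^{-1}b\rangle-\langle b,T\Jb^{-1}a\rangle\big)+O(h^2).
\end{equation}
Suppose that $(\g,\Jb)$ does not have the form in Proposition \ref{propF}. Then for some $M_*\in\mathcal U$ the Fitting components of $\Omega_*$ are not orthogonal. By Lemma \ref{lemT}, $T$ is not self-adjoint in the metric. So \eqref{key} is nonzero for some $a,b$. The value of $d\alpha(a,b)$ at $M_*$ is then a nonzero analytic germ in $h$, and it has no small zero other than $h=0$.

\emph{\textbf{Sufficiency.}} On any group, consider the standard variational scheme \cite{MPS,BRM}
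\begin{equation}\label{var}
g=\exp(h\xi),\qquad \Jb\xi=\varphi(h\ad^*_\xi)M=\int_0^1\Ad^*_{\exp th\xi}M\,dt .
\end{equation}
Since $dg\,g^{-1}=h\,\varphi(h\ad_\xi)\,d\xi$, we get $\alpha=h\langle\Jb\xi,d\xi\rangle$, which is exact. In general \eqref{var} violates (c), because $\ad^*_\Omega M\ne0$.

Suppose that $\g=\kk\oplus\nn$ as in Proposition \ref{propF}, and replace $\varphi$ by its Taylor polynomial of degree $n$. On $\nn$ this does not change the equation. On $\kk$ both equations are solved by the $\kk$-component of $\Jb^{-1}M$. The truncated equation therefore defines the same symplectic map, and it is a finite exponential scheme. This settles Problem \ref{pb1}.

\begin{thm}\label{thm1}
Let $G$ be a connected Lie group with inertia operator $\Jb$. If $\g$ is the orthogonal sum of a nilpotent ideal and an ideal on which the metric is bi-invariant, then there is a symplectic finite exponential scheme on $\g^*$. Otherwise every finite exponential scheme, on any nonempty open subset of $\g^*$, fails to be symplectic for all sufficiently small $h\ne0$.
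\end{thm}

\begin{rem}\label{remN}
A different momentum update does not help. Suppose that $(R,M)\mapsto(Rg(h,M),M'(h,M))$ is symplectic on a connected domain. By Noether's theorem and equivariance, $M'=\Ad^*_gM+c$, where $c$ is constant and fixed by the coadjoint action. Translation by $c$ is symplectic. Hence \eqref{scheme} with the same $g$ is symplectic too.
\end{rem}

\begin{rem}
Truncating $\varphi$ in \eqref{var}, or replacing the integral by Gaussian quadrature, gives finite exponential schemes that are symplectic up to any given order in $h$. So there is no bound on the order of the defect that is uniform over the class.
\end{rem}

\section{Symplectic Equivalence}\label{sec:equiv}

We turn to Problem \ref{pb2}. In this section $\g$ is either $\mathfrak{se}(3)$, for which $r=2$, or a compact semisimple algebra of rank $r\ge2$. We identify $\g^*$ with $\g$ by an invariant nondegenerate symmetric form $(\cdot,\cdot)$. For $\mathfrak{se}(3)$ this is the form $\omega\cdot v'+\omega'\cdot v$, and the regular elements are those with $\omega\ne0$. Symmetry and orthogonality now refer to this form. We have $X(M)=[M,AM]$, where $A=\Jb^{-1}$ is symmetric.

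In both cases the centralizer of a regular element is an abelian Cartan subalgebra. Regular orbits are closed and have dimension $2d=n-r$. They are cut out locally by $r$ polynomial Casimir functions with independent differentials. Each of them carries an equilibrium of $X$, for instance a minimum of the energy.

\subsection{An Obstruction at a Steady Motion}

Let $M_*$ be an equilibrium such that $M_*$ and $\Omega_*=AM_*$ are regular. They have a common centralizer $\ct$, and $\g=\ct\oplus\mm$ with $\mm=\ct^\perp$. We use the $\mm$-component $z$ of $M$ as a coordinate on the orbit $\mathcal O$ through $M_*$.

Every $\Omega$ near $\Omega_*$ is uniquely $k\eta$, where $k=e^{\ad_\zeta}$, $\zeta\in\mm$ is small, and $\eta\in\ct$ is near $\Omega_*$. Let $S\in\ct$ be the semisimple part of $\Omega_*$. In the compact case $S=\Omega_*$. In $\mathfrak{se}(3)$ it is the screw $\Omega_*$ with its pitch set to zero. Since $\eta$ commutes with $\Omega_*$, we have $(\ad_\eta)^\circ=\ad_S$. The field in Proposition \ref{propD} is therefore
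\begin{equation}\label{Y}
Y(M)=[M,F(AM)],\qquad F(k\eta)=kS .
\end{equation}
It is tangent to $\mathcal O$ and vanishes at $M_*$. Below, $\dv$ is the divergence with respect to the Liouville measure on $\mathcal O$.

Let $\mathcal P$ be the space of $2$-jets at $z=0$ of functions on $\mathcal O$, modulo constants, and let $N=\dim\mathcal P$. Differentiation along $X$ defines an operator $\mathcal L_X$ on $\mathcal P$. Suppose that the linearization $L$ of $X$ on $\mathcal O$ has simple eigenvalues. They are then nonzero and come in $d$ pairs $\pm\lambda$. The operator $\mathcal L_X$ is block triangular. Its block on linear terms is invertible, and its block on quadratic terms has a kernel of dimension $d$. So its rank is $N-d$.

\begin{dfn}
The equilibrium $M_*$ is \emph{obstructed} if $M_*$ and $\Omega_*$ are regular, $L$ has simple eigenvalues, and the jet of $\dv Y$ is not in $\mathcal L_X\mathcal P$.
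\end{dfn}

Assume this, and take a finite exponential scheme near $M_*$. In the coordinate $z$, write $\Phi_h(z)=z+hv(h,z)$, so that $v(0,\cdot)=X$. The implicit function theorem gives an analytic fixed point $z_h$ with $z_0=0$. Put
\[
\tilde v(h,z)=v(h,z_h+z),\qquad \Psi(z)=z+h\tilde v(h,z).
\]
Let $M(h,z)$ be the point of $\mathcal O$ with coordinate $z_h+z$. The Casimirs are polynomials and are constant along $M(h,z)$. So $DM$ is the tangent vector to $\mathcal O$ with $\mm$-component $Dz_h$, and Proposition \ref{propD} gives
\[
D\tilde v=\tilde v_z\,Dz_h+Y+O(h).
\]
At $z=0$, both $\tilde v$ and $Y$ vanish and $\tilde v_z=L+O(h)$ is invertible. Hence $Dz_h=O(h)$, and
\begin{equation}\label{Dv}
\tilde v=X+O(h),\qquad D\tilde v=Y+O(h).
\end{equation}

Let $\ell(z)$ be the second Taylor polynomial at $z=0$ of the logarithm of the Liouville density. Define
\[
j=h^{-1}\big(\log\det\Psi_z+\ell\circ\Psi-\ell\big)\in\mathcal P,\qquad \mathcal M(h)=\big[\,h^{-1}(\Psi^*-1)\ \big|\ j\,\big].
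\]
Here $\Psi^*$ is composition with $\Psi$, acting on $\mathcal P$, so $\mathcal M$ is an $N\times(N+1)$ matrix. Its entries are rational functions of $h$ and of the Taylor coefficients of $\tilde v$, with powers of $\det(1+h\tilde v_z(h,0))$ as denominators. Setting $h=0$ in these functions gives $[\mathcal L_{\tilde v}\mid\dv\tilde v]$, which is linear in $\tilde v$. By \eqref{Dv}, both $\mathcal M$ and $D\mathcal M$ are analytic in $h$. Moreover $\mathcal M(0)=[\mathcal L_X\mid0]$, and the last column of $D\mathcal M$ at $h=0$ is $\dv Y$.

Choose a nonzero minor of size $N-d+1$ of $[\mathcal L_X\mid\dv Y]$. It must involve the last column. Let $\delta(h)$ be the corresponding minor of $\mathcal M(h)$. By the product rule, $D\delta$ at $h=0$ equals the chosen minor. So $\delta$ is not the zero germ, and
\begin{equation}\label{rank}
\operatorname{rank}\mathcal M(h)>N-d\qquad\text{for all small }h\ne0 .
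\end{equation}

For such $h$ the eigenvalues of $\Psi_z(0)$ are simple and different from $\pm1$. If they come in reciprocal pairs, then $\Psi^*$ fixes $d$ independent quadratic jets, so $\Psi^*-1$ has rank at most $N-d$. If in addition $\Psi$ preserves a density $e^u$ of class $C^2$, then $j=h^{-1}(\Psi^*-1)(\ell-u)$. Together these contradict \eqref{rank}. We have shown the following.

\begin{prop}\label{propO}
Let $M_*\in\mathcal O$ be an obstructed equilibrium, and take any finite exponential scheme near it. For all small $h\ne0$, the map $\Phi_h|_{\mathcal O}$ has a fixed point $M_h$, tending to $M_*$, at which at least one of the following holds:
\begin{enumerate}
\item the spectrum of its derivative is not invariant under inversion;
\item no positive $C^2$ density near $M_h$ is invariant.
\end{enumerate}
\end{prop}

\subsection{Almost Every Steady Motion Is Obstructed}

We first construct obstructed equilibria, allowing $A$ to be any symmetric operator. Fix commuting regular elements $M_*$ and $\Omega_*$ with $S=\Omega_*$. Consider operators $A$ that preserve $\ct$ and $\mm$ and satisfy $AM_*=\Omega_*$. On $\mm$ put
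\[
U=\ad_{\Omega_*}^{-1},\qquad W=\ad_{M_*}^{-1}.
\]
These are commuting skew operators. The linearization of $X$ is
\[
Lz=[z,\Omega_*]+[M_*,Az]=W^{-1}(A-WU^{-1})z .
\]
As $A|_\mm$ varies, $L$ runs through all Hamiltonian operators for the symplectic form $\sigma(v,v')=(Wv,v')$.

\emph{\textbf{The Divergence of $Y$.}} For constant $b$, the field $[M,b]$ preserves the Liouville measure. So \eqref{Y} gives $\dv Y=\tr(A\ad_MF'(\Omega))$. The map $F$ is locally equivariant. Hence $F'(k\eta)=kF'(\eta)k^{-1}$, where $F'(\eta)$ is zero on $\ct$ and equals $\ad_S\ad_\eta^{-1}$ on $\mm$.

Write $k^{-1}M=\mu+p$ with $\mu\in\ct$ and $p\in\mm$, and let $\tilde A=k^{-1}Ak$. The operator $\tilde A$ is symmetric and $\ad_\mu F'(\eta)$ is skew, so
\[
\dv Y=\tr\big(\tilde A\ad_pF'(\eta)\big).
\]
On $\mathcal O$ we have $\eta=\Omega_*+O(|z|^2)$. To first order in $z$, we have $[\zeta,\Omega_*]=Az$ and $p=z-[\zeta,M_*]$, or equivalently
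\begin{equation}\label{pz}
p=-ULz,\qquad \zeta=W(p-z).
\end{equation}
Thus $F'(\eta)$ is the projector onto $\mm$ up to $O(|z|^2)$. Also $\tr(\tilde A\ad_p)=0$. With dual bases $e_a,e^a$ of $\ct$, it follows that
\[
\dv Y=-\sum_a(\tilde Ae^a,[p,e_a])+O(|z|^3).
\]
Since $Ae^a$ is orthogonal to $\mm$, we obtain $\dv Y=q(z)+O(|z|^3)$, with the quadratic form
\begin{equation}\label{q}
q(z)=-\sum_a\big(A[\zeta,e^a]-[\zeta,Ae^a],\,[p,e_a]\big)
\end{equation}
and with $p,\zeta$ given by \eqref{pz}.

Suppose that $L$ has simple eigenvalues, with $Lv=\lambda v$ and $Lv'=-\lambda v'$. If $q=\mathcal L_Xu$ in $\mathcal P$, then $u$ has no linear term. Polarizing, $q(v,v')=u(Lv,v')+u(v,Lv')=0$. So the equilibrium is obstructed as soon as $q(v,v')\ne0$.

\emph{\textbf{A Choice of $A$.}} Take $e_1=\Omega_*$. For $\nu\in\mm$ put
\[
\nu_a=U[e_a,\nu],\qquad \nu^a=U[e^a,\nu],
\]
so that $\nu_1=\nu$. We can choose $\nu$ so that the $2r$ vectors $\nu_a,W\nu^a$ are linearly independent. In the compact case, take $\nu$ with a nonzero component in each root plane. The $\nu_a$ are independent combinations of these components, because the roots span $\ct^*$, and $W$ turns each root plane through a right angle and rescales it. For $\mathfrak{se}(3)$, identify $\ct$ with $\R[\epsilon]/(\epsilon^2)$ and $\mm$ with $\C[\epsilon]/(\epsilon^2)$, so that $\ad_e$ is multiplication by $ie$, and take $\nu=1$.

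Since $r\ge2$, the bilinear form
\[
\beta(v,v')=\sum_a\big((v,\nu_a)(v',W\nu^a)+(v',\nu_a)(v,W\nu^a)\big)
\]
does not vanish on the hyperplane $\nu^\perp\subset\mm$. Indeed, we may prescribe $(v,\nu_2)=(v',W\nu^2)=1$ and make all other pairings zero. The form $\sigma$ does not vanish on this hyperplane either, as $\dim\mm\ge4$. Choose $v,v'\in\nu^\perp$ at which both forms are nonzero.

For any real $\lambda\ne0$ we can now choose $A|_\mm$ so that $L$ has simple eigenvalues, $Lv=\lambda v$ and $Lv'=-\lambda v'$. Replace $A$ by $A_t=A+t(\nu,\cdot)\nu$. This does not change $L$ on $v$ and $v'$, and the eigenvalues remain simple for small $t$. By \eqref{pz}, the pair $(p,\zeta)$ takes the values
\[
(-\lambda Uv,\ -\lambda WUv-Wv)\ \text{ at }v,\qquad (\lambda Uv',\ \lambda WUv'-Wv')\ \text{ at }v',
\]
for all $t$. Substituting in \eqref{q} gives
\[
\frac{d}{dt}\,q_t(v,v')=-\tfrac12\lambda^2\beta(v,v')+c\lambda ,
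\]
where $c$ depends only on $M_*,\Omega_*,\nu,v,v'$. For large $\lambda$ this is nonzero. So $M_*$ is obstructed for $A_t$ when $t$ is small and nonzero.

\emph{\textbf{Genericity.}} Let $\mathcal S$ be the space of symmetric operators. Let $\mathcal E$ be the set of pairs $(A,M_*)$ with $M_*$ regular and $[M_*,AM_*]=0$. The map $(A,M_*)\mapsto(M_*,AM_*)$ makes $\mathcal E$ an analytic bundle of affine spaces, of dimension $\dim\mathcal S-n$, over a manifold of dimension $n+r$. The part of $\mathcal E$ where $\Omega_*=AM_*$ is singular is a null set.

On the remaining part, the jets of $X$ and $Y$ depend analytically on the point, by \eqref{Y}. The unobstructed pairs form a closed analytic subset. It is defined by the vanishing of the discriminant of $L$, or of all minors of size $N-d+1$ of $[\mathcal L_X\mid\dv Y]$. Every connected component contains a fibre with $S=\Omega_*$, since in $\mathfrak{se}(3)$ the pitch can be moved continuously to zero. We have just found an obstructed pair in each such fibre. Hence the unobstructed pairs form a null set in $\mathcal E$.

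Now send $(A,M_*)$ to $A$ and the values of the Casimirs at $M_*$. This is a smooth map $\mathcal E\to\mathcal S\times\R^r$ between manifolds of equal dimension, so it takes null sets to null sets. By Fubini's theorem, for almost every $A$, all equilibria on almost every regular orbit are obstructed.

By a \emph{Lie--Poisson integrator} we mean a local diffeomorphism of $\g^*$ that preserves each coadjoint orbit and its symplectic form. We can now answer Problem \ref{pb2} for these groups.

\begin{thm}\label{thm2}
Let $G$ be $\SE(3)$ or a compact connected semisimple Lie group of rank at least two. For almost every inertia operator, almost every regular coadjoint orbit $\mathcal O$ has the following property. Let $M_*$ be any equilibrium on $\mathcal O$, and take any finite exponential scheme \eqref{scheme} on a neighborhood of $M_*$. Then for all sufficiently small $h\ne0$, near the fixed point $M_h\in\mathcal O$ that continues $M_*$:
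\begin{enumerate}
\item $\Phi_h$ preserves no smooth symplectic form on $\mathcal O$;
\item $\Phi_h$ is not conjugate to a Lie--Poisson integrator by any smooth diffeomorphism between open sets of regular elements of $\g^*$.
\end{enumerate}
\end{thm}

\begin{proof}
We may assume that $M_*$ is obstructed. An invariant symplectic form would exclude both alternatives of Proposition \ref{propO}, which proves (1).

Near a regular fixed point, a Lie--Poisson integrator preserves a smooth volume on $\g^*$, and the spectrum of its derivative is invariant under inversion. A conjugacy would transfer both properties to $\Phi_h$. Since $\Phi_h$ preserves the Casimirs, it would then preserve a smooth density on $\mathcal O$. Its spectrum on $\mathcal O$ is obtained by removing $r$ eigenvalues equal to one, so it would be invariant under inversion. This again contradicts Proposition \ref{propO}.
\end{proof}

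\begin{rem}
The change of variables in (2) need not be close to the identity, preserve orbits, or depend continuously on $h$. The reduced flow of a left-invariant discrete Lagrangian is conjugate to a Lie--Poisson integrator by its Legendre transform \cite{MPS}. So (2) also rules out any such Lagrangian for the scheme whose Legendre transform is a local diffeomorphism into the regular set at the steady motion.
\end{rem}

\section{Examples}\label{sec:ex}

\subsection{The Rigid Body on $\SO(3)$}

By Theorem \ref{thm1}, only a spherical body admits a symplectic finite exponential scheme. One may ask for less, namely that $\Phi_h$ preserve area on the momentum spheres. On a level set of the spatial momentum, $d\Theta$ is the pullback of the orbit form up to sign. So area is preserved exactly when $d\alpha$ vanishes on the sphere.

Identify $\mathfrak{so}(3)$ with $\R^3$ and let $A=\Jb^{-1}=\diag(a_1,a_2,a_3)$. By Lemma \ref{lemT}, $T$ is the Euclidean projector onto $\Omega^\perp$. For tangent vectors $a,b$ with $a\times b=M$, the coefficient of $h$ in \eqref{key} is
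\[
-\frac{\det(M,AM,A^2M)}{|\Omega|^2}=-\frac{M_1M_2M_3}{|\Omega|^2}\prod_{i<j}(a_j-a_i).
\]
For distinct moments of inertia this is nonzero on a dense subset of each sphere.

For an axisymmetric body, consider the Simo--Wong scheme \cite{SW}
\[
g=\exp(h\xi),\qquad \Jb\xi=\tfrac12\big(M+\Ad^*_gM\big).
\]
It conserves $|M|$. It also conserves the energy, because $\langle\Ad^*_gM-M,\xi\rangle=0$. For a spherical body $\Phi_h$ is the identity. Otherwise $\Phi_h$ preserves the circles of latitude about the symmetry axis and commutes with rotations about that axis. It therefore rotates each such circle rigidly and preserves area. This gives the following dichotomy.

\begin{cor}
A rigid body on $\SO(3)$ admits a finite exponential scheme that preserves area on the momentum spheres, for small $h$, if and only if two of its principal moments of inertia coincide.
\end{cor}

On $\SO(3)$ we have $Y=(|\Omega_*|/|\Omega|)X$, so $\dv Y$ is the derivative of a function along $X$. The obstruction of Section \ref{sec:equiv} vanishes, and we make no general claim about conjugacy on this group.

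\subsection{The Scheme of Bloch, Hussein, Leok and Sanyal}

The discrete dynamics of \cite{BHLS} are
\[
R_{k+1}=R_k\exp(h\Omega_k),\qquad M_k=\Ad^*_{\exp h\Omega_k}(M_{k-1}+h\tau_k),\qquad M_k=\Jb\Omega_k .
\]
With $\tau_k=0$ and state $(R_k,M_{k-1})$, this is \eqref{var} with the integral replaced by the value of the integrand at $t=1$. It is a finite exponential scheme, and its failure can be seen directly. Pairing the momentum equation with $\Omega_k$ gives $\langle M_k-M_{k-1},\Omega_k\rangle=h\langle\tau_k,\Omega_k\rangle$. Hence the energy $H(M)=\frac12\langle M,\Jb^{-1}M\rangle$ satisfies
\[
H(M_k)-H(M_{k-1})=h\langle\tau_k,\Omega_k\rangle-H(M_k-M_{k-1}).
\]

Every nonspherical body on $\SO(3)$ has a nonconstant periodic torque-free motion $M(t)$. Over one period the scheme loses the energy $h\oint H(\dot M)\,dt+O(h^2)$. Suppose that $\Phi_h$ were conjugate to a second-order method by a smooth family $\psi_h=\mathrm{id}+O(h)$. Then $H\circ\psi_h$ would change by $O(h^2)$ over the period. So would $H\circ\psi_h-H$, since the numerical solution returns to within $O(h)$ of its starting point. This is a contradiction, and the effective order of the scheme is one.

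\section{Conclusion}

We have determined all left-invariant metrics on Lie groups whose geodesic flow admits a symplectic finite exponential scheme. They are the orthogonal products of the two evident cases, in which the Euler equation is trivial or the series for $\dexp$ terminates. On $\SE(3)$ and on compact semisimple groups of higher rank, for almost every metric, no change of variables repairs a momentum-conserving scheme of this class near typical steady motions.

For discrete optimal control, a symplectic model of the drift must therefore leave the class in all but those evident cases. One can apply the exact transpose of $\dexp$ to the momentum as in \eqref{var}, split the Hamiltonian, or replace the exponential update by an algebraic one. We have not determined the exceptional metrics in Theorem \ref{thm2}, and the conjugacy problem at fixed step size for the asymmetric body on $\SO(3)$ is not settled here.

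\end{document}
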